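# Limits of the low temperature asymptotics of the hole probability of free fermions in $d\ge2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability that a ball of radius $R$ contains no particle of a free Fermi gas at temperature $T$ was recently predicted to behave as $\exp[-z^{d+1}\Phi_d(u)]$, with $z=k_FR$, $u=2RT/k_F$, and a transition at $u_c=2/\pi$. Near $u_c$ it was conjectured to equal its high temperature branch times a function $G_d$ of $y\propto z^{2/3}(u-u_c)$ that tends to one at large $y$. We determine how accurate these statements can be in integer dimension $d\ge2$. At fixed $u>0$ we prove the prediction, with an error in the exponent of exact order $z^{d-1}\log z$. At fixed $y$ we prove that, once an analytic background is removed, $G_d$ exists and is a regularized infinite product of Painlevé tau functions. Its left tail is the conjectured one. Its right tail is not: $|\log G_d|$ grows as $y^{3(d-1)/2}$, times $\log y$ in odd $d$. No background exponent that is analytic near $u_c$ and polynomially bounded in $z$ can make $G_d$ tend to one.

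---

The particles of an ideal Fermi gas are correlated by the exclusion principle alone. The probability $P(R,T)$ that a ball of radius $R$ is empty tests these correlations to all orders. At fixed $T>0$ its logarithm is proportional to the volume [3], whereas at $T=0$ it is of order $R^{d+1}$ [2]. We work in the grand canonical ensemble, with Planck's constant, Boltzmann's constant and the particle mass set to one.

Del Vecchio Del Vecchio, Le Doussal and Schehr [1] studied the regime between these two, in which $z=k_FR\to\infty$ at fixed $u=2RT/k_F$. A Coulomb gas calculation led them to $\log P\simeq-z^{d+1}\Phi_d(u)$, where $\Phi_d$ has two branches $\Phi_{d,\pm}$ that meet at $u_c=2/\pi$. For the critical region they conjectured
$$P\simeq G_d(y)\,e^{-z^{d+1}\Phi_{d,+}(u)},\qquad y=(2z)^{2/3}\,\frac{u-u_c}{u_c},\qquad G_d(+\infty)=1 .\tag{1}$$
In $d=1$, Xu [4] had proved a formula of this type, in which $G_1$ is the Tracy–Widom distribution $F_2$ [5].

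For $d\ge2$, $P$ is a product of finite temperature Bessel determinants. Their orders are $\nu=\ell+\frac d2-1$, $\ell\ge0$, with multiplicities
$$n_\nu=\frac{(2\ell+d-2)\,\Gamma(\ell+d-2)}{\ell!\,(d-2)!}\quad(\ell\ge1),\qquad n_\nu=1\quad(\ell=0).$$
The rigorous results known to us concern a single fixed order. Basor and Ehrhardt [6] found the large $R$ behavior at fixed temperature. Ruzza [7] obtained a Riemann–Hilbert problem and a partial differential equation. Huang, Xu and Zhao [8] showed that the logarithmic derivative is governed near $u_c$ by the $\sigma$-form of Painlevé II. They left the determinant itself in this regime for later work. The product $P$ involves all orders up to $\nu\approx z$.

In this Letter we control the whole product, for any integer $d\ge2$. The results hold whether $k_F$ is defined from the density or from the chemical potential.

**(i) Fixed $u$.** Uniformly for $u$ in compact subsets of $(0,\infty)$,
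$$\log P=-z^{d+1}\Phi_d(u)-\frac{z^{d-1}\log z}{6\,(d-1)!}+O(z^{d-1}).\tag{2}$$
This proves the prediction of [1] and shows that its relative error is never smaller in order than $z^{-2}\log z$. For $u\gg1$, a logarithmic correction had been anticipated in [1] by matching.

By (2), the exponent in (1) needs finite size corrections. To give the conjecture its widest meaning, call a family $Q_z(u)$ *regular* if it is analytic in a fixed complex neighborhood of $u_c$ and bounded there by a fixed power of $z$. Both $z^{d+1}\Phi_{d,+}(u)$ and $z^{d-1}\log z$ are regular.

For $\nu=\frac12,1,\frac32,\dots$ we show that the Painlevé XXXIV equation
$$\tfrac12AA''-\tfrac14A'^2=(A-s)A^2-\nu^2\tag{3}$$
has exactly one solution $A_\nu(s)$ that is positive on the real line. We put $A_0(s)=2q(-s)^2$, where $q$ is the Hastings–McLeod function [9]. We define $\tau_\nu$ by $(\log\tau_\nu)''=(s-A_\nu)/2$. For instance, one may take $\tau_0(s)=e^{s^3/12}F_2(-s)$. The product $G_d=\prod_\nu\tau_\nu^{n_\nu}$ is defined through the convergent series
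$$\partial_s^m\log G_d=\sum_\nu n_\nu\,\partial_s^m\log\tau_\nu(s),\qquad s=2^{-1/3}y,\quad m>\tfrac32(d+1).\tag{4}$$
This fixes $\log G_d$ up to a polynomial.

**(ii) Fixed $y$.** There is a regular $Q_z$ such that, uniformly for bounded $y$,
$$P=G_d(y)\,e^{-Q_z(u)}\,(1+o(1)).\tag{5}$$

**(iii) Tails.** The polynomial can be chosen so that, as $y\to+\infty$,
$$\log G_d(y)\sim\frac{(-1)^{\lceil d/2\rceil}}{12\,(d-1)!}\Big(\frac{2y^3}{27}\Big)^{\frac{d-1}2}\times\begin{cases}\pi,&d\text{ even},\\ \log y,&d\text{ odd}.\end{cases}\tag{6}$$
With the same choice, as $y\to-\infty$,
$$\log G_d(y)\sim(-1)^d\,\frac{\Gamma(\frac{d+1}2)}{\Gamma(\frac{3d+5}2)}\Big(\frac{|y|^3}2\Big)^{\frac{d+1}2}.\tag{7}$$
Equation (7) agrees with [1], including the amplitude. Equation (6) contradicts the last condition in (1). For example,
$$\log G_2\sim-\frac{\pi}{18\sqrt6}\,y^{3/2},\qquad \log G_3\sim\frac{y^3\log y}{324}.$$

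**(iv) Lower bound.** A different background does not help. For *every* regular $Q_z$ there is a constant $c_Q>0$ such that, for all large $y_0$,
$$\liminf_{z\to\infty}\ \max_{y_0\le y\le2y_0}\big|\log P+Q_z(u)\big|\ \ge\ c_Q\,y_0^{\frac32(d-1)} .\tag{8}$$
Hence (1) fails in every $d\ge2$, even if its exponent is replaced by an arbitrary regular one.

Let us outline the derivation. To obtain (5) we must isolate a term of order one in a sum of order $z^{d+1}$, and we do so by making the temperature complex. The determinants with $\nu>\sqrt z$ have no zeros in a disc much wider than the critical region, so they contribute only to $Q_z$. For smaller orders, down to a constant $\nu_0$, a steepest descent analysis gives derivative bounds that are summable in $\nu$. The remaining orders are reached by a Toda equation, and Ruzza's equation identifies the limits.

The growth in (6) comes from the sectors $\nu\sim y^{3/2}$. Their Coulomb gas energies add up to a polynomial in $y$, but their fluctuation corrections do not. These sectors are absent in $d=1$.

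In summary, the critical region has the width and the left tail proposed in [1], but for $d\ge2$ the transition is also felt far into its high temperature side. Since $y^{3(d-1)/2}\propto z^{d-1}(u-u_c)^{3(d-1)/2}$, one expects the $O(z^{d-1})$ term of (2) to be singular as $u\downarrow u_c$. We have not proved this at fixed $u$.

---

# Supplementary Material

This part contains the proofs of (i)–(iv). The constants implied by $O$, $\lesssim$ and $\asymp$ do not depend on $z$, $\nu$ or $R$.

## I. From Fredholm determinants to a Toda chain

Let $\tilde\mu$ be the chemical potential. Until the Remark ending Section V we take $k_F=\sqrt{2\tilde\mu}=1$. Put
$$b=\tilde\mu/T,\qquad \xi=2b/\pi,\qquad \sigma(p)=\frac1{1+e^{b(p-1)}},\qquad w=1-\sigma=e^{-V}.$$
The physical point is $R=z$, $b=z/u$, but we let $R$ vary independently of the large parameter $z$. The angular decomposition [1] reads
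$$P=\prod_\nu D_\nu^{n_\nu},\qquad D_\nu(R,b)=\det(1-\sigma\Pi_\nu),\qquad \Pi_\nu(p,p')=\tfrac12\int_0^RJ_\nu(r\sqrt p)J_\nu(r\sqrt{p'})\,r\,dr .$$
For real $R$, $\Pi_\nu$ is an orthogonal projection of $L^2(0,\infty)$. The determinant is analytic for $\operatorname{Re}R>0$, $\operatorname{Re}b>0$, and positive at real points.

**Elementary bounds.** The trace norm bound and Jensen's inequality give
$$\log|D_\nu|\le\operatorname{Tr}\Pi_\nu|\sigma|\quad(R\text{ real}),\qquad -\operatorname{Tr}\Pi_\nu V\le\log D_\nu\le0\quad(R,b\text{ real}).\tag{S1}$$
The sum $\sum n_\nu\operatorname{Tr}\Pi_\nu f$ equals the volume of the ball times $\int f(k^2)\,d^dk/(2\pi)^d$.

By the Bessel recurrences, $\Pi_\nu-\Pi_{\nu+2}$ has the rank one kernel $(\nu+1)J_{\nu+1}(R\sqrt p)J_{\nu+1}(R\sqrt{p'})/\sqrt{pp'}$. The two ranges are therefore nested, with codimension one. Interlacing gives, at real points,
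$$w(0)\,D_{\nu+2}\le D_\nu\le D_{\nu+2}.\tag{S2}$$

**Two exact equations.** Replacing $p-1$ by $p-\mu$ in $\sigma$ turns $D_\nu$ into $D_\nu(R\sqrt\mu,b\mu)$. Define
$$h_\nu=\partial_R\log D_\nu+\frac{4\nu^2-1}{8R},\qquad \mathsf A_\nu=R+2\partial_\mu h_\nu\big|_{\mu=1}=R+(1+R\partial_R+2\xi\partial_\xi)h_\nu .\tag{S3}$$
Theorem 1.2 of [7], with $x=R$, $t=-\mu$ and $v=-h_\nu+xt/2$, states that for $\nu>-1$
$$\tfrac12\mathsf A_\nu\partial_R^2\mathsf A_\nu-\tfrac14(\partial_R\mathsf A_\nu)^2=-2(\partial_Rh_\nu)\mathsf A_\nu^2-\nu^2 .\tag{S4}$$
For $\nu\ge\frac12$ we also have the Toda equation
$$\mathsf A_\nu=R\,D_{\nu+1}D_{\nu-1}/D_\nu^2 .\tag{S5}$$

We prove (S5) by the usual rank one calculus. Let $\varphi_j=(\sqrt p/R)^jJ_j(R\sqrt p)$ and $\chi_j=(R/\sqrt p)^jJ_j(R\sqrt p)$. Then
$$\partial_R\varphi_j=-R\varphi_{j+1},\quad \partial_R\chi_j=R\chi_{j-1},\quad \partial_p\varphi_j=\tfrac12\varphi_{j-1},\quad \partial_p\chi_j=-\tfrac12\chi_{j+1}.$$
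The kernels $\tilde\Pi_j=(p/p')^{j/2}\Pi_j$ give the same determinants. They satisfy
$$\partial_R\tilde\Pi_j=\tfrac R2\varphi_j\otimes\chi_j,\qquad \tilde\Pi_j-\tilde\Pi_{j+1}=\tfrac12\varphi_j\otimes\chi_{j+1},\qquad(\partial_p+\partial_{p'})\tilde\Pi_\nu=\tfrac14\varphi_{\nu-1}\otimes\chi_{\nu+1}.$$
The last two identities are checked by differentiating in $R$. After conjugation by $p^{1/4}$, all these kernels are trace class on $L^2(\sigma\,dp)$.

Put $[i,j]=\frac12\int\chi_i\,\sigma(1-\tilde\Pi_\nu\sigma)^{-1}\varphi_j$. Then
$$D_{\nu+1}/D_\nu=1+[\nu+1,\nu],\qquad D_{\nu-1}/D_\nu=1-[\nu,\nu-1].$$
Integration by parts in the Fredholm series gives $\partial_\mu\log D_\nu=-\frac12[\nu+1,\nu-1]$. There is no boundary term, since $\varphi_\nu(0)=0$. Finally,
$$\partial_R[\nu+1,\nu-1]=R\big([\nu,\nu-1]-[\nu+1,\nu]+[\nu+1,\nu][\nu,\nu-1]\big),$$
and (S5) follows.

## II. The Bessel determinant at large order and complex temperature

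For $R>\nu>0$, let $a\in(0,1)$ be the unique root of
$$R=\frac\nu{\sqrt a}+\xi\sqrt{1-a}.\tag{S6}$$
This is the edge of the Coulomb gas of [1]. We write $X=\nu/\sqrt a$, $c=\sqrt{1-a}$, and
$$h^0=\nu\sqrt a-\tfrac12Ra-\tfrac13\xi c^3,\qquad L=\min\big(R-\nu,\ \nu^{2/3}z^{1/3}+|R-\xi|\big).$$
By (S6), $h^0$ is stationary in $a$.

**Lemma 1.** *Fix $C_0>1$. There are $\epsilon>0$ and $\nu_0\ge2$ such that the following holds for large $z$. Take real parameters with $z/C_0\le\xi\le C_0z$, $R\ge z/C_0$ and $\nu_0\le\nu\le\min(C_0z,R-\nu_0\sqrt z)$. On the complex domain*
$$|\xi'-\xi|\le\epsilon z,\qquad|R'-R-c\,(\xi'-\xi)|\le\epsilon L,\tag{S7}$$
*the root $a$ continues analytically and changes by less than $\frac12\min(a,1-a)$. On this domain $D_\nu\ne0$, and*
$$h_\nu=h^0+O(L^{-1}+z^{-1}).\tag{S8}$$

**Step 1: scales.** Let $r=\min(a,1-a)$ and $Z=\xi(1-c)\asymp za$. Since $X^2Z\asymp\nu^2z$ and $X-Z=R-\xi$, we have $X+Z\asymp\nu^{2/3}z^{1/3}+|R-\xi|$. Also $R-\nu=X(1-\sqrt a)+\xi c$. Hence
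$$L\asymp X+za\quad(a\le\tfrac12),\qquad L\asymp R-\nu\asymp zc\quad(a\ge\tfrac12).\tag{S9}$$
In both cases $\Lambda:=L\sqrt r\gtrsim\nu_0$.

The $a$-derivative of the right side of (S6) is a sum of two negative terms, of total size $\asymp L/r$. Fix a small $\delta$, and then take $\epsilon\ll\delta$. By Rouché's theorem, (S6) has exactly one root within $\delta r$ of $a$ at each point of (S7). For the rest of this section $R,b,a,c$ denote these complex values. Their arguments are $O(\delta)$.

**Step 2: the Riemann–Hilbert problem.** Let $\varkappa=\sqrt{-p}$. Let $Y_0$ be the matrix whose first row is
$$\big(\sqrt{\pi R}\,\varkappa^{-\nu}I_\nu(R\varkappa),\ -i\sqrt{R/\pi}\,\varkappa^\nu K_\nu(R\varkappa)\big)$$
and whose second row is $-i\partial_R$ of the first. We use the theory of integrable operators [10], dressed by $Y_0$ as in [7]. It gives $D_\nu\ne0$ whenever there is a matrix $Y$, analytic off $[0,\infty)$ and bounded near $0$, with
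$$Y_+=Y_-\begin{pmatrix}1&p^\nu w\\0&1\end{pmatrix},\qquad YY_0^{-1}\to I\quad(p\to\infty).$$
In that case $\partial_R\log D_\nu=-i\lim p\,(YY_0^{-1})_{12}$. Equivalently, as $p\to-\infty$,
$$Y_{11}=(2\varkappa)^{-1/2}\varkappa^{-\nu}e^{R\varkappa}\big(1-h_\nu/\varkappa+O(\varkappa^{-2})\big).\tag{S10}$$

The triangle with vertices $0,a,1$ contains no pole of $w$. We may therefore move the jump to $[0,a]\cup\Gamma$, where $\Gamma=[a,1]\cup[1,\infty)$. On $\Gamma$ write $V=V_0+V_1$, with $V_0=b(1-p)$ on $[a,1]$ and $V_0=0$ on $[1,\infty)$. Then $|V_1|\lesssim e^{-|b||1-p|/2}$. With $\kappa=\sqrt{a-p}$ cut along $\Gamma$, define
$$g=R\kappa-\nu\log(\sqrt a+\kappa)+\Theta_0+\Theta_1,\qquad\Theta_j=\frac\kappa{2\pi}\int_\Gamma\frac{V_j(p')\,dp'}{\sqrt{p'-a}\,(p'-p)},\qquad W=\frac{e^{-2g}}{p^\nu w}.$$
On $\Gamma$ we have $p^\nu w\,e^{g_++g_-}=1$. Note that $1/w$ is entire.

Let $S=Ye^{-g\sigma_3}$, multiplied on the right by $\left(\begin{smallmatrix}1&0\\\mp W&1\end{smallmatrix}\right)$ between $\Gamma$ and the ray $\arg(p-a)=\pm\pi/3$. Its jumps are
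$$\begin{pmatrix}1&1/W\\0&1\end{pmatrix}\text{ on }[0,a],\qquad\begin{pmatrix}1&0\\W&1\end{pmatrix}\text{ on the rays},\qquad\begin{pmatrix}0&1\\-1&0\end{pmatrix}\text{ on }\Gamma .$$
The last jump is that of $M=\kappa^{-\sigma_3/2}N$, where $N=\frac1{\sqrt2}\left(\begin{smallmatrix}1&-i\\-i&1\end{smallmatrix}\right)$.

**Step 3: the other jumps are small.** Put $t_1=\kappa/\sqrt a$, $t_2=\kappa/c$ and $H(t)=(1+t^2)\arctan t-t$. Direct integration gives
$$\Theta_0=\frac{bc^2}\pi\Big[\frac\pi2(1+t_2^2)-H(t_2)-2t_2\Big].$$
Using (S6), we obtain
$$W=e^{-2\Theta_1}\big(e^{2\psi}+e^{2\psi-bc^2(1+t_2^2)}\big),\qquad\psi=\nu(\operatorname{artanh}t_1-t_1)+\frac{bc^2}\pi H(t_2).$$
For $p$ on the rays or on $[0,a]$, and $p'\in\Gamma$, we have $|p'-p|\gtrsim|p'-a|+|p-a|$. Hence $\Theta_1=O(1)$ there.

On the rays, $|\arg t_j|=\pi/3+O(\delta)$. Consider the three functions
$$t-\operatorname{artanh}t=-t^3\!\int_0^1\!\frac{x^2\,dx}{1-t^2x^2},\qquad -H(t)=-2t^2\!\int_0^1\!x\arctan(tx)\,dx,$$
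$$\frac\pi2(1+t^2)-H(t)=2t+\int_0^1\frac{t(1-x^2)}{t^2+x^2}\,dx .$$
In the first quadrant $0<\arg\arctan t\le\arg t$. The integrals therefore show that each of the three functions lies in the sector $|\arg|\le\pi/3+O(\delta)$ and has modulus $\gtrsim\min(|t|^3,|t|)$.

On $[0,a]$, $t_1$ is real and $\operatorname{artanh}t_1-t_1\ge t_1^3/3$. There $H(t_2)$ has argument $O(\delta)$ and obeys the same lower bound in modulus. So for $|p-a|\ge\delta r$, both $|W|$ on the rays and $|1/W|$ on $[0,a]$ are
$$O\big(\exp[-\epsilon_1\Lambda\,|(p-a)/r|^{1/2}]\big),\qquad\epsilon_1>0.\tag{S11}$$
Moreover $1/W$ vanishes at the endpoint $p=0$.

**Step 4: the edge.** In the disc $|p-a|<\delta r$ we have $W=e^{2\psi+2\psi_1}$, with $\psi_1=V_1/2-\Theta_1$. The function $V_1$ is analytic and bounded for $|p-a|\le|c|^2/2$. Deforming $\Gamma$ away from $p$ shows that $\psi_1=O(1)$. It changes sign across $\Gamma$, so $\psi_1/\kappa$ is analytic. Also
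$$\psi=\kappa^3\Big(\frac\nu{3a^{3/2}}+\frac\xi{3c}\Big)(1+O(\delta)).$$
Thus $\psi=\frac23\zeta^{3/2}$ defines a conformal coordinate $\zeta$, with $|\zeta|^{3/2}\asymp\Lambda$ on the circle.

Let $\Psi$ be the Airy parametrix [11]. It has the above jumps with $W=1$, and
$$\Psi=\zeta^{-\sigma_3/4}N\big(I+O(\zeta^{-3/2})\big)e^{-\frac23\zeta^{3/2}\sigma_3}.$$
Set $M_{\rm loc}=\big[Me^{-\psi_1\sigma_3}N^{-1}\zeta^{\sigma_3/4}\big]\Psi(\zeta)e^{(\psi+\psi_1)\sigma_3}$. The bracket is analytic, so $M_{\rm loc}$ has the jumps of $S$ in the disc.

Divide $S$ by $M_{\rm loc}$ in the disc and by $M$ outside, conjugate by $r^{\sigma_3/4}$, and use the variable $(p-a)/r$. The contour is now a fixed circle and parts of three rays whose angles are bounded apart. By (S11) and the matching on the circle, the jump is $I+O(1/\Lambda)$ in $L^1\cap L^\infty$. For large $\nu_0$ this problem is solved by a Neumann series. The solution gives
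$$S=(I+S_1/p+\cdots)M,\qquad(S_1)_{12}=O(\sqrt r/\Lambda)=O(1/L).$$

Now undo the transformations. Between the rays, $1/w-1$ decays exponentially in $p$. The asymptotics of the Bessel and Hankel functions then show that $YY_0^{-1}$ tends to a constant lower triangular matrix with unit diagonal. Removing this matrix does not change the first row of $Y$. Hence $D_\nu\ne0$.

Comparing (S10) with the expansion of $g$ at infinity gives
$$h_\nu=h^0-\frac1{2\pi}\int_\Gamma\frac{V_1\,dp}{\sqrt{p-a}}-i(S_1)_{12}.$$
The integral is $O(1/|bc|)$, which is $O(L^{-1}+z^{-1})$ by (S9). This proves Lemma 1. ∎

## III. Low temperature regime: fixed $u$

Let $\mathcal E_\nu=\int_\nu^R\big(\frac{\nu^2}{2R'}-h^0\big)dR'$ for $R>\nu$, and $\mathcal E_\nu=0$ otherwise. Integration with $a$ as the variable gives
$$\mathcal E_\nu=\frac{X\xi c^3}3+\frac{(a+5)\xi^2c^2}{24}+\frac{\nu^2}2\log\frac RX-\frac{\nu\xi}2\arccos\sqrt a,\qquad\partial_\nu^2\mathcal E_\nu=\log\frac RX .\tag{S12}$$
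This is the energy $R^2\phi(\nu/R,a)$ of [1]. By the definition of $\Phi_d$ given there, at $R=z$,
$$z^{d+1}\Phi_d(u)=\frac2{(d-2)!}\int_0^z\nu^{d-2}\mathcal E_\nu\,d\nu .$$
The multiplicity $n_\nu$ equals $2\nu^{d-2}/(d-2)!$, up to $O(\nu^{d-4})$ when $d\ge5$, and with half weight at $\nu=0$ when $d=2$. Also $0\le\partial^2_\nu\mathcal E_\nu\le\log(z/\nu)$, and $\mathcal E_\nu=\partial_\nu\mathcal E_\nu=0$ at $\nu=z$. The trapezoid rule (even $d$) or the midpoint rule (odd $d$) therefore gives
$$\sum n_\nu\mathcal E_\nu=z^{d+1}\Phi_d(u)+O(z^{d-1}).$$
It remains to estimate $\Delta_\nu=\log D_\nu+\mathcal E_\nu$.

**Orders $\nu_0\le\nu\le z-\nu_0\sqrt z$.** We start from $R=\infty$. At fixed $\nu$ and $b$, the theorem of Basor and Ehrhardt [6], with the constant written as in [1,8], states that
$$\log D_\nu=-\frac R{2\pi}\int_0^\infty\frac{V\,dp}{\sqrt p}+\frac\nu2V(0)+\frac1{4\pi}\int_{-\infty}^b\mathrm{Li}_{1/2}(-e^t)^2dt+o(1).$$
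At large $t$, $\mathrm{Li}_{1/2}(-e^t)^2=\frac{4t}\pi-\frac\pi{3t}+O(t^{-3})$. So the last term is $\xi^2/8-\frac1{12}\log z+O(1)$. From (S12), $\mathcal E_\nu=R\xi/3-\nu b/2-\xi^2/8+o(1)$. Hence, as $R\to\infty$,
$$\Delta_\nu=k_1R+k_0+o(1),\qquad k_1=O(1/z),\quad k_0=-\tfrac1{12}\log z+O(1).\tag{S13}$$

Let $R\ge R_1=Cz$ with $C$ large, so that $L\asymp R$. Inserting $h^0$ in (S3) gives exactly $X$. Lemma 1 and Cauchy's estimate then give $\mathsf A_\nu=X+O(1/z)=R+O(z)$ on discs of radius $\asymp R$. Substitution in (S4) yields
$$-2\partial_Rh_\nu=a-\frac1{4R^2}+O(z/R^3).$$
Since $\partial_Rh^0=-a/2$, this says that $\partial_R^2\Delta_\nu=O(z/R^3)$. Integrating twice from infinity and using (S13), we get $\Delta_\nu(R_1)=-\frac1{12}\log z+O(1)$.

Between $z$ and $R_1$, (S8) gives $\partial_R\Delta_\nu=O(L^{-1}+z^{-1})$. Therefore
$$\Delta_\nu(z)=-\frac1{12}\log z+O\Big(1+\log\frac z\nu+\log\frac z{z-\nu}\Big).\tag{S14}$$
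The sum of (S14) with weights $n_\nu$ gives the last two terms of (2).

**The other orders.** These contribute $O(z^{d-1})$ in total.

- For $\nu<\nu_0$, (S2), (S14) and $\partial_\nu\mathcal E_\nu=O(z)$ give $\Delta_\nu=O(z)$.
- For $z-\nu_0\sqrt z<\nu\le z+\sqrt z$, we have $\mathcal E_\nu\lesssim(z-\nu)_+^3/z\lesssim\sqrt z$. By (S2) and (S14), also $|\log D_\nu|\lesssim\sqrt z$. There are $O(\sqrt z)$ such orders.
- For $\nu>z+\sqrt z$, use Kapteyn's bound $|J_\nu(\nu x)|\le e^{-\nu(1-x^2)^{3/2}/3}$, $0\le x\le1$, where $z\sqrt p\le(z+\nu)/2$. Use $V\le e^{b(1-p)}$ elsewhere. Then $\operatorname{Tr}\Pi_\nu V\lesssim z^3e^{-\epsilon\nu^{1/4}}$ for some $\epsilon>0$, and (S1) applies.

This proves (i). ∎

## IV. The Painlevé functions: estimates uniform in $\nu$

Let $B>\max(s,0)$ solve $B^2(B-s)=\nu^2$, and put $\varrho=|s|+\nu^{2/3}$. Then $B/B'=B+2(B-s)\asymp\varrho$, and by induction $\partial_s^j\log B=O(\varrho^{-j})$ for $j\ge1$. A direct calculation gives
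$$B_1:=B'\,\frac{(\sqrt B)''}{\sqrt B}=\frac{5B'^3-6B'^4}{4B^2}=\frac1{12}\,\partial_s^2\log(B^3+2\nu^2).\tag{S15}$$

**Lemma 2.** *For $\nu\ge\frac12$, (3) has at most one positive solution on $\mathbb R$. For large $\varrho$ and each $j\ge0$, it satisfies, uniformly in $\nu$ and $s$,*
$$\partial_s^j(A_\nu-B-B_1)=O(\varrho^{-5-j}).\tag{S16}$$

Existence is proved in Section V.

**Proof.** With $A=Be^{2f}$, (3) becomes
$$f''+f'^2+\frac{B'}Bf'+\frac{(\sqrt B)''}{\sqrt B}=F(f):=B(e^{2f}-1)+(B-s)(1-e^{-4f}).\tag{S17}$$
The function $F$ is increasing, and $|F(f)|\gtrsim\varrho\min(1,|f|)$. We use barriers in the manner of Keller and Osserman [12]. Fix $s_0$ with $\varrho=\varrho(s_0)$ large, and let $\eta=1-4(s-s_0)^2/\varrho^2$ on $|s-s_0|<\varrho/2$.

At the minimum of $f-2\log\eta$, the left side of (S17) is at least
$$\frac{2\eta''}\eta+\frac{2\eta'^2}{\eta^2}-\frac{C|\eta'|}{\varrho\,\eta}-\frac C{\varrho^2}\ \ge\ -\frac{C'}{\varrho^2}.$$
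So $f\ge-C\varrho^{-3}$ at that point, and hence also at $s_0$.

At the maximum of $f+2\log\eta$ we have $F(f)\le C/(\varrho^2t)$, where $t=\eta^2$. Let $C_2$ be a large constant.

- If $t\ge C_2\varrho^{-3}$, then $f\le C_1\varrho^{-3}/t$ at that point, with $C_1\le C_2$. Hence $f(s_0)\le C_1\varrho^{-3}/t+\log t\le C_1\varrho^{-3}$.
- If $t<C_2\varrho^{-3}$, use $B\gtrsim\varrho^{-1/2}$. This gives $e^{2f(s_0)}\le t^2(1+C\varrho^{-3/2}/t)<1$.

Thus $f=O(\varrho^{-3})$. Since (S17) then bounds $(B(e^f)')'/B$, also $f'=O(1)$.

Equation (S17) has a formal solution $\sum_{n\ge1}f_n$ with $\partial^jf_n=O(\varrho^{-3n-j})$ and $2Bf_1=B_1$. The remainder $e$ after $n$ terms obeys
$$e''+\beta_1e'-\beta_2e=O(\varrho^{-3n-2}),\qquad\beta_1=O(1),\quad\beta_2\asymp\varrho .$$
On $|s-s_0|\le1$, compare $\pm e$ with $C\varrho^{-3n-3}+e^{-\epsilon\sqrt\varrho}\cosh(\epsilon\sqrt\varrho\,(s-s_0))$ for small $\epsilon$. This gives $e(s_0)=O(\varrho^{-3n-3})$. By (S17), each derivative of $e$ is bounded by a power of $\varrho$ that does not depend on $n$. Since $n$ is arbitrary, interpolation gives (S16).

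For two solutions, $f-\tilde f\to0$ at $\pm\infty$. A positive maximum or a negative minimum of $f-\tilde f$ would contradict the monotonicity of $F$. This proves uniqueness. ∎

For $\nu=0$ we set $B=\max(s,0)$. The same proof gives (S16) as $s\to+\infty$, while $A_0$ decays exponentially as $s\to-\infty$. By (S16), $\partial_s^m\log\tau_\nu=O(\varrho^{3-m})$ at large $\nu$. Hence (4) converges locally uniformly for $m>\frac32(d+1)$.

## V. Critical regime: fixed $y$

Take $m=24(d+2)$ and $\alpha=(2/z)^{1/3}$. Introduce
$$R=z+x_1/\alpha,\qquad\xi=z+x_2/\alpha,\qquad s=x_1-x_2,\qquad\hat h_\nu=(h_\nu+\xi/3)/\alpha .$$
Below, $\partial_i=\partial/\partial x_i$, and $\partial^m$ is any derivative of order $m$ in $(x_1,x_2)$.

### A. Orders $\nu_0\le\nu\le\sqrt z$

Let $x_2$ be bounded and $-C\le x_1\le\alpha z$. Then $a$ is small and $\alpha L\asymp\varrho$. By (S9), $a\lesssim L/z$. On the domain (S7),
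$$h^0+\xi/3=\nu\sqrt a-\tfrac12a(R-\xi)+O(za^2)=O(L^2/z).$$
So $\hat h_\nu=O(\varrho^2)$ there. In the variables $x_i$, this domain contains a polydisc of radius $\asymp\varrho$. Because $1-c\lesssim L/z$, it also contains a disc of radius $\asymp z^{2/3}$ in the direction $(1,1)$. Cauchy's estimate gives
$$\partial^n\hat h_\nu=O(\varrho^{2-n}),\qquad(\partial_1+\partial_2)\hat h_\nu=O(\varrho^2z^{-2/3}).\tag{S18}$$

This controls every derivative of $\log D_\nu$ that contains $\partial_1$. For the remaining one, write
$$\partial_2^m\log D_\nu=\partial_2^m\log D_\nu\big|_{R=2z}-\int_{x_1}^{\alpha z}\partial_2^m\hat h_\nu\,dx_1' .\tag{S19}$$
At $R=2z$, $D_\nu$ has no zeros in a $\xi$-disc of radius $\asymp z$. The traces in (S1) are $O(z^3)$, since $|J_\nu|\le1$. By the Borel–Carathéodory inequality, the first term of (S19) is $O(z^{3-2m/3})$. Thus, for bounded $x_1,x_2$,
$$|\partial^m\log D_\nu|\lesssim\nu^{2-2m/3}+z^{3-2m/3}.\tag{S20}$$

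### B. The limit at fixed $\nu$

Say that $\nu$ has property (H) if, on compact sets, $\hat h_\nu$ and all its derivatives stay bounded and $(\partial_1+\partial_2)\hat h_\nu\to0$ as $z\to\infty$. By (S18), every $\nu\ge\nu_0$ has this property.

Assume (H). Any subsequential limit of $\hat h_\nu$ depends on $s$ only. Since $\alpha^3z=2$, (S3) gives
$$\alpha\mathsf A_\nu=s+2\partial_1\hat h_\nu+4\partial_2\hat h_\nu+o(1)=s-2\partial_1\hat h_\nu+o(1),$$
together with all derivatives. By (S4), the corresponding limit $A$ of $\alpha\mathsf A_\nu$ solves (3).

If $\nu\ge\frac12$, then $A\ge0$ by (S5). At a zero of $A$ we would have $A'=0$, which contradicts (3). So $A$ is positive. This proves the existence of $A_\nu$. By Lemma 2 the limit is unique, so
$$\alpha\mathsf A_\nu\to A_\nu,\qquad\partial_1\hat h_\nu\to(\log\tau_\nu)'' .$$
For $\nu\ge\nu_0$, (S18) and dominated convergence in (S19) now give, locally uniformly,
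$$\partial^m\log D_\nu\to\partial^m\log\tau_\nu(x_1-x_2).\tag{S21}$$

We reach the smaller orders by descending induction. For $\nu\ge1$, (S5) gives
$$\log D_{\nu-1}=2\log D_\nu-\log D_{\nu+1}+\log(\mathsf A_\nu/R),\qquad\hat h_{\nu-1}=2\hat h_\nu-\hat h_{\nu+1}+\partial_1\log\mathsf A_\nu .$$
Since $A_\nu>0$, both (H) and (S21) pass from $\nu$ and $\nu+1$ to $\nu-1$.

It remains to identify the limit at order $0$, which is $A=2A_1-A_2-2(\log A_1)''$. This function is real analytic and solves (3) with $\nu=0$. By Lemma 2, it tends to $0$ at $-\infty$ and behaves as $s$ at $+\infty$. Equation (3) forces any zero to be double. Hence $A=2q(-s)^2$ with $q$ real analytic, where
$$q''=xq+2q^3,\qquad q(+\infty)=0,\qquad q(x)\sim\sqrt{-x/2}\quad(x\to-\infty).$$
By the theorem of Hastings and McLeod [9], these conditions determine $q$ uniquely. So $A=A_0$.

Combining (S20), (S21) and Taylor's formula, we obtain, for bounded $x_1,x_2$,
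$$\sum_{\nu\le\sqrt z}n_\nu\log D_\nu=\log G_d(2^{1/3}s)+(\text{polynomial in }x_1,x_2\text{ of degree}<m)+o(1).\tag{S22}$$

### C. Orders $\nu>\sqrt z$

We claim that none of these $D_\nu$ vanishes on the complex polydisc
$$|R-z|\le z^{-1/2},\qquad|\xi-z|\le z^{3/8}.\tag{S23}$$
For $\nu\le z-z^{4/5}$ this follows from Lemma 1, since $L\gtrsim z^{2/3}$.

Let $\nu>z-z^{4/5}$. By scaling and analytic continuation, $D_\nu$ is the determinant of $\Pi_\nu\tilde w\Pi_\nu$ on the range of the projection at the real radius $z$, where
$$\tilde w=1/(1+e^{b-b'p}),\qquad b'=bz^2/R^2=b+O(z^{-1/2}).$$
A nonzero $f$ in this range has the form $p^{\nu/2}F(p)$, with $F$ entire and $|F|\le C_fe^{z|\operatorname{Im}\sqrt p|}$.

The function $\sqrt\kappa\,(1+\kappa)^\nu e^{-z\kappa}F(1-\kappa^2)$ grows at most polynomially in $\operatorname{Re}\kappa>0$. Its squared $L^2$ norm on the imaginary axis is $\mathcal I=\int_1^\infty|f|^2dp>0$. It therefore belongs to the Hardy space, and its squared modulus at $\kappa>0$ is at most $\mathcal I/(4\pi\kappa)$. Consequently
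$$|f(1-\kappa^2)|^2\le\frac{e^{2(z-\nu)\kappa}}{4\pi\kappa^2}\,\mathcal I,\qquad0<\kappa<1 .$$

For $p=1-\kappa^2$ with $\kappa\ge3z^{-1/5}$, we have $|\tilde w|\le2e^{-z\kappa^2}$ and $2(z-\nu)\kappa\le\frac23z\kappa^2$. This region contributes $o(\mathcal I)$ to $\int\tilde w|f|^2$.

For $|p-1|\le9z^{-2/5}$, we have $\operatorname{Im}(b-b'p)=o(1)$, because $\frac38<\frac25$. So $\operatorname{Re}\tilde w>0$ there, and $\operatorname{Re}\tilde w\ge\frac13$ for all $p\ge1$. It follows that $\operatorname{Re}\int\tilde w|f|^2\ge\mathcal I/4$. The operator is thus injective, and the claim is proved.

The sum $\sum_{\nu>\sqrt z}n_\nu\log D_\nu$ is therefore analytic on (S23). By (S1), applied with $1-\tilde w$ in place of $\sigma$, its real part is at most $Cz^d$. Its value at the center is at least $-Cz^{d+1}$. By Borel–Carathéodory it is $O(z^{d+1})$ on the polydisc of half the radii. For $|R-z|\lesssim1/z$ and $|\xi-z|\lesssim z^{1/3}$, it differs from its Taylor polynomial of degree $m-1$ by $O(z^{d+1-m/24})=o(1)$.

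Adding (S22), we find on this real rectangle
$$\log P=\log G_d(2^{1/3}s)-\mathcal P_z(R,\xi)+o(1),$$
where $\mathcal P_z$ is a polynomial of degree less than $m$. Since $\log P=O(z^{d+1})$ on the rectangle, the coefficients of $\mathcal P_z$ are bounded by a power of $z$. At $R=z$ and $\xi=zu_c/u$ we have $2^{1/3}s=y+o(1)$. This proves (ii), with $Q_z(u)=\mathcal P_z(z,zu_c/u)$. ∎

**Remark.** Suppose that $k_F$ is defined from the density. The Sommerfeld expansion gives $\tilde\mu/T_F\sim1+\sum_{j\ge1}c_j(u/z)^{2j}$ to all orders, where $T_F=k_F^2/2$. Our variables become $R=z\sqrt{\tilde\mu/T_F}$ and $b=(z/u)\,\tilde\mu/T_F$, so each moves by $O(1/z)$. This changes (2) by $O(z^{d-1})$. Inserting a long enough truncation of the series in $\mathcal P_z$ gives a regular $Q_z$ again.

## VI. The tails of $G_d$

Fix any integer $m>\frac32(d+1)$. Put $j=m-2$ and $\theta=\frac32(d-1)$, so that $\partial_s^m\log G_d=-\frac12\sum n_\nu\partial_s^jA_\nu$. We use the variable $k=\sqrt{B-s}$, for which $\nu=k(s+k^2)$. It starts at $k_0=\sqrt{(-s)_+}$. For large $M$, integration by parts gives
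$$\int_0^M\nu^n(B-s)\,d\nu=\frac2{n+1}\int_0^{k_0}k^{n+2}(s+k^2)^{n+1}dk+M^{n+5/3}\,\omega_n(sM^{-2/3}),\tag{S24}$$
with $\omega_n$ analytic near $0$. For $n\le d-2$, the $j$-th derivative of the last term tends to zero as $M\to\infty$.

### A. High temperature side

Let $s\to+\infty$ and $\Lambda=s^{3/2}$. We treat the three terms of (S16) in turn.

*The remainder* contributes $\sum n_\nu O(\varrho^{-5-j})=O(s^{\theta-m-3})$.

*The term $B$.* We have $\partial_s^jB=s^{1-j}\beta(\nu/\Lambda)$. Here $\beta$ is smooth, $\beta(\lambda)=O(\lambda^2)$ at $0$, and $\beta^{(i)}(\lambda)=O(\lambda^{\frac23(1-j)-i})$ at infinity. Apart from the first sector when $d=2$, $n_\nu$ is a polynomial in $\nu$ of degree $d-2$. Since $k_0=0$, (S24) shows that the integral of $n_\nu\beta(\nu/\Lambda)$ over $(0,\infty)$ vanishes.

Apply the Euler–Maclaurin formula to order $d+1$. The boundary terms at bounded $\nu$ are $O(\Lambda^{-2})$, and so is the $L^1$ norm of the $(d+1)$-th derivative. Thus $B$ contributes only $O(s^{-m})$.

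*The term $B_1$* gives a Riemann sum. By (S15),
$$\partial_s^m\log G_d=-\frac1{12\,(d-2)!}\int_0^\infty\nu^{d-2}\,\partial_s^m\log(B^3+2\nu^2)\,d\nu+o(s^{\theta-m}).$$
The contribution $-\frac1{24}\log(B^3+2\nu^2)$ of each sector has the form of the genus one free energy of a matrix model [13].

Cut the integral at $\nu=M$, corresponding to $k=k_M$, and take $\partial_s^m$ outside. Since $B^3+2\nu^2=(s+k^2)^2(s+3k^2)$, integration by parts leaves a boundary term and
$$\frac1{12\,(d-1)!}\int_0^{k_M}k^{d-1}(s+k^2)^{d-1}\Big(\frac{4k}{s+k^2}+\frac{2k}{k^2+s/3}\Big)dk .$$
The integrand is a polynomial in $(k,s)$ plus
$$\frac{2\,(2s/3)^{d-1}}{k^2+s/3}\times\begin{cases}(-s/3)^{d/2},&d\text{ even},\\(-s/3)^{(d-1)/2}\,k,&d\text{ odd}.\end{cases}$$

The terms from the upper limit are $M^{d-1}$ times analytic functions of $sM^{-2/3}$, or $\log M$ times polynomials of degree at most $\theta$. They disappear under $\partial_s^m$ as $M\to\infty$. Up to such terms and polynomials of low degree,
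$$\int_0^{k_M}\frac{dk}{k^2+s/3}=\frac\pi{2\sqrt{s/3}},\qquad\int_0^{k_M}\frac{k\,dk}{k^2+s/3}=-\frac12\log s .$$
Therefore
$$\partial_s^m\log G_d=\frac{(-1)^{\lceil d/2\rceil}}{12\,(d-1)!}\;\partial_s^m\bigg[\Big(\frac{4s^3}{27}\Big)^{\frac{d-1}2}\times\begin{cases}\pi,&d\text{ even}\\\log s,&d\text{ odd}\end{cases}\bigg]+o(s^{\theta-m}).\tag{S25}$$
We integrate $m$ times, with the smallest admissible $m$, and absorb the constants of integration in the free polynomial. With $s^3=y^3/2$ this gives (6).

### B. Low temperature side

Regard $\log G_d$ as a function of $s$, and consider $\lambda^{-\theta-3}\log G_d(\lambda s)$ as $\lambda\to\infty$. Split the product at $\nu=\lambda^{3/2}$. In the first part, take two derivatives and use $A_\nu=B+O(1)$. In the second part, take $m$ derivatives and use (S16). Both parts become Riemann sums, which converge locally uniformly in $s$.

By (S24) with $n=d-2$, the rescaled function converges locally uniformly, modulo polynomials of degree less than $m$. The second derivative of the limit can be taken to be
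$$-\frac2{(d-1)!}\int_0^{k_0}k^d(s+k^2)^{d-1}dk=(-1)^d\,\frac{\Gamma(\frac{d+1}2)}{\Gamma(\frac{3d+1}2)}\,(-s)_+^{(3d-1)/2}.$$
We choose the limit to vanish for $s>0$. By (6), the rescaled function itself tends to zero on $[1,2]$. The polynomials therefore tend to zero on $[1,2]$, and hence everywhere. Evaluation at $s=-1$ gives (7). This proves (iii). ∎

### C. The lower bound

Let $Q_z$ be any regular family. For bounded $y$ we have $u-u_c=O(z^{-2/3})$. By Cauchy's estimate, $Q_z$ is then a polynomial in $y$ of bounded degree, up to $o(1)$. The same holds for the family in (5). So for some $m>\frac32(d+1)$,
$$\log P+Q_z(u)=\log G_d(y)+(\text{polynomial in }y\text{ of degree}<m)+o(1).$$
Take the $m$-th finite difference on $[y_0,2y_0]$, with step $y_0/m$. It annihilates the polynomial. The main term of (S25) is a nonzero multiple of $s^{\theta-m}$, because $\theta$ is not an integer for even $d$ and a logarithm is present for odd $d$. The finite difference of $\log G_d$ therefore has modulus $\gtrsim y_0^\theta$. An $m$-th finite difference is at most $2^m$ times the maximum of the function, and (8) follows. This proves (iv). ∎
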